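\documentclass[journal,twoside]{IEEEtran}
\usepackage{cite,amsmath,amssymb,amsthm,bm}

\newtheorem{definition}{Definition}
\newtheorem{proposition}{Proposition}
\newtheorem{assumption}{Assumption}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}

\newcommand{\norm}[1]{\lVert#1\rVert}
\newcommand{\nnorm}[1]{\vert\kern-0.25ex\vert\kern-0.25ex\vert#1\vert\kern-0.25ex\vert\kern-0.25ex\vert}
\newcommand{\avg}[1]{\langle#1\rangle}
\newcommand{\E}{\mathbb{E}}
\newcommand{\Hs}{\mathbb{H}}
\newcommand{\N}{\mathbb{N}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\T}{\mathcal{T}}
\newcommand{\Sw}{\mathcal{S}}
\newcommand{\x}{\bm{x}}
\newcommand{\y}{\bm{y}}
\newcommand{\e}{\bm{e}}
\newcommand{\uv}{\bm{u}}
\newcommand{\av}{\bm{a}}
\newcommand{\bv}{\bm{b}}
\newcommand{\cv}{\bm{c}}
\newcommand{\dv}{\bm{d}}
\newcommand{\gv}{\bm{g}}
\newcommand{\rv}{\bm{r}}
\newcommand{\dl}{\bm{\delta}}
\newcommand{\0}{\bm{0}}
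\newcommand{\eu}{\mathrm{e}}
\newcommand{\pmin}{\underline{p}}
\newcommand{\pmax}{\bar{p}}

\begin{document}

\title{Stochastic Operators with Unequal Update Probabilities: Uniform Bounds for Static Problems and a Sharp Exponent for Online Ones}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
This paper asks how much accuracy a contractive fixed point iteration loses when its coordinates are updated at random with very different probabilities. The available error bounds for general contractions carry the factor $\sqrt{\kappa}$, where $\kappa$ is the ratio of the largest to the smallest probability. We show that for a static operator, possibly nonlinear and subject to persistent additive errors, this factor can be replaced by a constant that depends only on the contraction factor $\zeta$. The same holds when the operator changes slowly. If only the fixed point is required to change slowly, the worst case is instead of exact order $\kappa^{\beta/2}$, where $\beta\in[\zeta^2/\eu,\zeta^2]$ solves an explicit scalar equation. This power multiplies the effects of the initial condition, the errors, and the drift, and it is attained by online gradient descent on quadratic costs. The upper bounds hold at every iteration, for any number of coordinates, and for any correlation among simultaneous updates.
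\end{abstract}

%------------------------------------------------------------
\section{Introduction}\label{sec:intro}

The agents that take part in a distributed optimization or learning task seldom work at the same pace. Some complete an update in almost every round, while others, slowed down by their hardware or by lossy links, do so rarely. Their computations may be inexact, and the problem itself may change while it is being solved \cite{simonetto}. It is thus important to know how much of the resulting error is due to the \emph{disparity} between the agents, as opposed to the speed of the slowest one.

Operator theory provides a common language for this question. Many asynchronous algorithms amount to applying randomly selected coordinates of an operator whose fixed point encodes the solution \cite{cp1,bianchi,arock,admm}. Bastianello, Madden, Carli and Dall'Anese \cite{source} combine random updates, persistent errors, and time-varying operators in the iteration
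\begin{equation}\label{eq:proto}
x_i^{\ell+1}=\begin{cases}
\T_i^{\ell+1}\x^\ell+e_i^\ell&\text{w.p. }p_i\\
x_i^\ell&\text{w.p. }1-p_i.
\end{cases}
\end{equation}
Suppose that the operators are $\zeta$-contractive, that their fixed points $\bar\x^\ell$ move by at most $\sigma$ per step, and that the errors have second moment at most $\nu^2$. Write
\[
\pmin=\min_ip_i,\quad \pmax=\max_ip_i,\quad \kappa=\pmax/\pmin,
\]
and $\chi=(1-\pmin+\pmin\zeta^2)^{1/2}$. Then \cite[Proposition~1]{source} bounds $\E\norm{\x^\ell-\bar\x^\ell}$ by
\begin{equation}\label{eq:known}
\sqrt\kappa\Big(\chi^\ell\norm{\x^0-\bar\x^0}+\frac{1-\chi^\ell}{1-\chi}(\chi\sigma+\nu)\Big).
\end{equation}

The same factor appears in the mean-square bound of Combettes and Pesquet for operators with a common fixed point \cite[Corollary~3.2]{cp2}, and in a later extension to metrically subregular operators \cite[Theorem~3]{dot}. It is the cost of converting an estimate in the norm with weights $1/p_i$ into one in the original norm. The conversion can be avoided for operators with additional structure, such as gradient steps on a fixed cost \cite{nesterov,richtarik} or contractions in a block maximum norm \cite{bt}.

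We ask whether, for general contractions, \emph{the growth with $\kappa$ belongs to the algorithm or to its analysis}. To our knowledge this has not been studied. The answer depends on how the change of the operators is measured.

\vspace{.2cm}
\noindent\textbf{Contributions.} Our results are the following.
\begin{enumerate}
\item For static operators, and for operators whose values change by at most $\omega$ per step, we bound the root mean square error by
\[
C(\zeta)\big(\chi^\ell\norm{\x^0-\bar\x^0}+\nu+\omega/\pmin\big).
\]
The ratio $\kappa$ disappears, and the term due to the errors does not depend on the probabilities at all.

\item Under the assumptions of \eqref{eq:known}, we prove the bound
\[
C(\zeta)\,\kappa^{\beta/2}\big(\chi^\ell\norm{\x^0-\bar\x^0}+\nu+\sigma/\pmin\big)
\]
with an explicit exponent $\beta=\beta(\zeta)\le\zeta^2$.

\item We show that this exponent is exact for every $\zeta\in(0,1)$, and for each of the three terms separately.

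\item We show that even a static operator can amplify the distance between \emph{two trajectories} by a factor of order $\kappa^{\beta/2}$. Hence the first result cannot be obtained by finding a better norm in which the random update contracts.
\end{enumerate}

\vspace{.2cm}
\noindent\textbf{Organization.} Section~\ref{sec:prelim} fixes the notation and defines $\beta$. Section~\ref{sec:framework} gives a motivating example and the assumptions. Sections~\ref{sec:static} and~\ref{sec:online} state and discuss the results for slowly varying and for general operators, respectively. The proofs are in the appendices.

%------------------------------------------------------------
\section{Preliminaries}\label{sec:prelim}

\subsection{Operators and norms}
We work in a direct sum $\Hs=\Hs_1\oplus\cdots\oplus\Hs_n$ of separable real Hilbert spaces, with $\norm{\x}^2=\sum_i\norm{x_i}^2$. An operator $\T=(\T_1,\dots,\T_n):\Hs\to\Hs$ is \emph{$\zeta$-contractive}, $\zeta\in(0,1)$, if $\norm{\T\x-\T\y}\le\zeta\norm{\x-\y}$ for all $\x,\y$. It then has exactly one fixed point. Throughout, we set
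\[
\mu:=1-\zeta.
\]
As in \cite{cp1,bianchi,source}, we use the weighted norm $\nnorm{\x}^2=\sum_i\norm{x_i}^2/p_i$, which satisfies $\pmin\nnorm{\x}^2\le\norm{\x}^2\le\pmax\nnorm{\x}^2$. For a random vector we write
\[
\norm{\x}_2=(\E\norm{\x}^2)^{1/2},\qquad\nnorm{\x}_2=(\E\nnorm{\x}^2)^{1/2}.
\]
An upper bound on $\norm{\x}_2$ is also one on $\E\norm{\x}$.

\subsection{The heterogeneity exponent}
For $b\in(0,1)$ and $s>0$ define
\[
F_b(s)=\int_0^1\eu^{-s(1-r)}r^{b-1}\,dr,\qquad\Psi(b)=\sup_{s>0}sF_b(s).
\]

\begin{definition}[Heterogeneity exponent]
For $\zeta\in(0,1)$, the exponent $\beta=\beta(\zeta)\in(0,1)$ is the solution of
\begin{equation}\label{eq:beta}
\zeta^2\,\Psi(\beta)=1.
\end{equation}
\end{definition}

\begin{lemma}[Properties of the exponent]\label{lem:beta}
Equation \eqref{eq:beta} has exactly one solution. It increases with $\zeta$ and satisfies $\zeta^2/\eu\le\beta\le\zeta^2$. The supremum defining $\Psi(\beta)$ is attained at some $s_*>1$. Moreover, for all $b\in(0,1)$ and $s>0$,
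\begin{equation}\label{eq:F}
\max\Big\{\frac{1-\eu^{-s}}{s},\frac{\eu^{-s}}{b}\Big\}\le F_b(s)\le\frac{1-\eu^{-s}}{bs}.
\end{equation}
\end{lemma}
\begin{proof}See Appendix~\ref{app:beta}.\end{proof}

%------------------------------------------------------------
\section{Motivation and Framework}\label{sec:framework}

\subsection{Motivating example: a fast and a slow agent}\label{sec:example}
It is observed in \cite{source} that a partial update of a contraction can move the iterate away from the fixed point. With unequal probabilities this can be the typical behavior. On $\R^2$, take $\T\x=(\zeta\norm{\x},0)$, $\x^0=(0,1)$, $p_1=1$, and no errors. Until the second agent first updates, we have
\[
\norm{\x^\ell}^2=1+\zeta^2+\cdots+\zeta^{2\ell}.
\]
As $p_2\to0$, the distance from the fixed point $\0$ therefore grows by a factor approaching $(1-\zeta^2)^{-1/2}$, with probability tending to one. The fast agent has equilibrated against the outdated value held by the slow one.

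A network with ratio $\kappa$ has room for a number of well separated speeds proportional to $\log\kappa$. If each speed contributed such a factor, the error would grow like a power of $\kappa$. We will determine when this compounding can occur.

\subsection{Stochastic operator framework}
We write \eqref{eq:proto} as
\begin{equation}\label{eq:update}
x_i^{\ell+1}=(1-u_i^\ell)x_i^\ell+u_i^\ell\big(\T_i^{\ell+1}\x^\ell+e_i^\ell\big),\quad\ell\in\N,
\end{equation}
where $\x^0$ and the operators are deterministic.

\begin{assumption}[Updates and errors]\label{as:random}
The vectors $\uv^\ell\in\{0,1\}^n$ are i.i.d., with $p_i=\mathbb{P}[u_i^\ell=1]>0$. The sequence $\{\e^\ell\}$ is stationary, independent of $\{\uv^\ell\}$, and satisfies $\norm{\e^\ell}_2\le\nu$.
\end{assumption}

\begin{assumption}[Slowly varying operators]\label{as:slow}
Each $\T^\ell$ is $\zeta$-contractive, with fixed point $\bar\x^\ell$, and $\norm{\T^{\ell+1}\x-\T^\ell\x}\le\omega$ for all $\x\in\Hs$ and $\ell\in\N$.
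\end{assumption}

\begin{assumption}[Slowly varying fixed points]\label{as:online}
Each $\T^\ell$ is $\zeta$-contractive, with fixed point $\bar\x^\ell$, and $\norm{\bar\x^{\ell+1}-\bar\x^\ell}\le\sigma$ for all $\ell\in\N$.
\end{assumption}

\subsubsection{Update and error models}
The entries of $\uv^\ell$ may have any joint law, which includes independent activations and the selection of one agent per round. The errors may be biased, and stationarity covers the i.i.d.\ errors of \cite{source}.

\subsubsection{Operators}
Assumption~\ref{as:online} is the one made in \cite{source}. Assumption~\ref{as:slow} implies it with $\sigma=\omega/\mu$, because
\[
\norm{\bar\x^{\ell+1}-\bar\x^\ell}\le\omega+\zeta\norm{\bar\x^{\ell+1}-\bar\x^\ell}.
\]
Static operators satisfy Assumption~\ref{as:slow} with $\omega=0$. Translates $\T^\ell\x=\bar\x^\ell+\T(\x-\bar\x^\ell)$ of a contraction with $\T\0=\0$ satisfy it with $\omega=(1+\zeta)\sigma$. Assumption~\ref{as:online} also allows the coupling between the agents to change abruptly while the solution stays in place.

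%------------------------------------------------------------
\section{Analysis for Static and Slowly Varying Operators}\label{sec:static}

\subsection{Main result}

\begin{proposition}[Uniform bound]\label{pr:static}
Under Assumptions~\ref{as:random} and~\ref{as:slow}, the iterates of \eqref{eq:update} satisfy, for every $\ell\in\N$,
\[
\norm{\x^\ell-\bar\x^\ell}_2\le\frac{40}{\mu^{3/2}}\Big(\chi^\ell\norm{\x^0-\bar\x^0}+\frac{\nu}{\sqrt\mu}+\frac{\omega}{\pmin\,\mu}\Big).
\]
\end{proposition}
\begin{proof}See Appendix~\ref{app:static}.\end{proof}

\subsection{Discussion}

\subsubsection{Role of the probabilities}
Only $\pmin$ enters the bound, through the rate $\chi$ and the lag $\omega/\pmin$. Both reflect the time needed by the slowest agent to update. In particular, for a static operator the overshoot of Section~\ref{sec:example} stays bounded no matter how many different speeds are present.

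\subsubsection{Idea of the proof}
Averages of the error over long time windows are easily bounded independently of $\kappa$. The difficulty is to exclude a short spike at the chosen iteration $\ell$. To do so, we couple the trajectory with a copy started $h$ steps later. Their difference starts with weighted energy $O(h)$. We then show that the last $h$ steps of a window of length $M$ can receive only a fraction $O((h/M)^{\mu/2})$ of this energy. Consequently, the averages of the error over the last $h$ and the last $2h$ steps are close, and their differences are summable over $h=1,2,4,\dots$

This scheme is modeled on elliptic regularity theory, where power decay of a local energy \cite{widman} gives pointwise control through dyadic averages \cite{campanato}. Comparison with a time shift is classical for contraction semigroups \cite{brezis}, and the coupling is the usual one for iterated random functions \cite{df}. Suffix averages were used to bound the last iterate of stochastic gradient descent in \cite{sz}.

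\subsubsection{Dependence on the contraction factor}
By Section~\ref{sec:example}, the coefficient of the initial condition cannot be smaller than $(1-\zeta^2)^{-1/2}$. The best power of $1/\mu$ in a bound uniform in $\kappa$ thus lies between $1/2$ and $3/2$. We do not determine it, but the first corollary below reaches $1/2$ at a logarithmic cost.

\subsection{Further results for static operators}

\begin{corollary}[Without additive errors]\label{cor:log}
Under Assumptions~\ref{as:random} and~\ref{as:slow} with $\omega=\nu=0$, and with $\bar\x$ the fixed point,
\[
\norm{\x^\ell-\bar\x}_2\le\frac{9(1+\log_2\kappa)}{\sqrt\mu}\,\chi^\ell\norm{\x^0-\bar\x}.
\]
\end{corollary}

\begin{corollary}[Asymptotic error]\label{cor:limit}
Under Assumptions~\ref{as:random} and~\ref{as:slow} with $\omega=0$,
\[
\limsup_{\ell\to\infty}\norm{\x^\ell-\bar\x}_2\le\frac{\nu}{1-\zeta}.
\]
\end{corollary}
\begin{proof}See Appendix~\ref{app:cors} for both corollaries.\end{proof}

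The last bound is the same as for the synchronous iteration. It is attained by $\T\x=\zeta\x$ with a constant error.

%------------------------------------------------------------
\section{Analysis for General Online Operators}\label{sec:online}

\subsection{Main results}

\begin{proposition}[Upper bound]\label{pr:upper}
Under Assumptions~\ref{as:random} and~\ref{as:online}, the iterates of \eqref{eq:update} satisfy, for every $\ell\in\N$,
\[
\norm{\x^\ell-\bar\x^\ell}_2\le7\kappa^{\beta/2}\Big(\chi^\ell\norm{\x^0-\bar\x^0}+\frac{2\nu}{\beta\mu}+\frac{2\sigma}{\pmin\,\mu}\Big).
\]
\end{proposition}
\begin{proof}See Appendix~\ref{app:upper}.\end{proof}

We call an instance of Assumptions~\ref{as:random} and~\ref{as:online} \emph{quadratic} if $\Hs$ is finite-dimensional, the $u_i^\ell$ are all independent, and each $\T^\ell$ is affine with a symmetric linear part. Each $\T^\ell$ is then a gradient step on a strongly convex quadratic cost.

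\begin{proposition}[Matching lower bounds]\label{pr:lower}
For each $\zeta\in(0,1)$ there is $c_\zeta>0$ with the following property. Let $0<\pmin\le\pmax\le1$, $\delta\in(0,1)$, and $Q>0$. In each of the cases below there is a quadratic instance, with extreme probabilities $\pmin$ and $\pmax$, such that
\[
\mathbb{P}\big[\norm{\x^\ell-\bar\x^\ell}\ge c_\zeta\,\kappa^{\beta/2}Q\big]\ge1-\delta.
\]
\begin{itemize}
\item[(i)] $\norm{\x^0-\bar\x^0}=Q$ and $\nu=\sigma=0$, for a suitable $\ell$.
\item[(ii)] $\nu=Q$, $\sigma=0$, and $\x^0=\bar\x^0$, for any given large enough $\ell$.
\item[(iii)] $\sigma/\pmin=Q$, $\nu=0$, and $\x^0=\bar\x^0$, for any given large enough $\ell$, provided that $\pmin\le1/2$.
\end{itemize}
\end{proposition}
\begin{proof}See Appendix~\ref{app:lower}.\end{proof}

\subsection{Discussion}

\subsubsection{Comparison with previous bounds}
Table~\ref{tab} collects the orders of the three terms for fixed $\zeta$. Since the lower bounds hold with high probability, the middle row is exact for the mean error as well as for the root mean square error. It is a worst case over the number of agents, which is large in our construction. The numerical constants are not optimized, and \eqref{eq:known} can be smaller when $\kappa$ is moderate.

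\begin{table}[!ht]
\centering
\caption{Order of each term of the error bound, for fixed $\zeta$.}\label{tab}
\renewcommand{\arraystretch}{1.4}
\begin{tabular}{lccc}
\hline
&Initial error&Additive errors&Drift\\\hline
Bound \eqref{eq:known}&$\kappa^{1/2}\chi^\ell$&$\kappa^{1/2}\nu/\pmin$&$\kappa^{1/2}\sigma/\pmin$\\
Propositions~\ref{pr:upper}, \ref{pr:lower}&$\kappa^{\beta/2}\chi^\ell$&$\kappa^{\beta/2}\nu$&$\kappa^{\beta/2}\sigma/\pmin$\\
Proposition~\ref{pr:static}&$\chi^\ell$&$\nu$&$\omega/\pmin$\\\hline
\end{tabular}
\end{table}

The proof of Proposition~\ref{pr:upper} does not use stationarity, and it uses contractivity only towards the fixed point. It therefore also improves the factor $\kappa$ of \cite[Corollary~3.2]{cp2} to $49\kappa^\beta$, in the case of unrelaxed, error-free iterations with a common contraction factor.

\subsubsection{Size of the exponent}
For $\zeta=1/2$, Lemma~\ref{lem:beta} gives a factor of at most $\kappa^{1/8}$. For a second illustration, note that $s^2F_{1/2}(s^2)=2s\,\eu^{-s^2}\int_0^s\eu^{v^2}dv$. Tabulated values of Dawson's integral \cite[Ch.~7]{as} then give $\Psi(1/2)\approx1.285$, so that $\beta=1/2$ at $\zeta\approx0.88$. With this $\zeta$ and $\pmax=1$, the coefficient of $\nu$ has order $\pmin^{-3/2}$ in \eqref{eq:known}. Its true worst-case order is $\pmin^{-1/4}$ for online operators, and it is bounded for static ones.

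\subsubsection{How the worst case arises}
At each step, the operators of Proposition~\ref{pr:lower} send the whole current error to a single agent. A slow agent is unlikely to pick it up, and a fast one is likely to overwrite it before time $\ell$. When about $s$ steps remain, the best compromise is an agent with probability $s_*/s$. Equation \eqref{eq:beta} gives the growth exponent of this cascade towards faster and faster agents.

\subsubsection{Distance between trajectories}
A static operator can imitate the cascade by using one coordinate as a clock.

\begin{corollary}[No uniform contraction metric]\label{cor:two}
For each $\zeta\in(0,1)$ there is $c'_\zeta>0$ with the following property. For $\pmax=1$ and any $\pmin\in(0,1]$, there are a static $\zeta$-contraction, points $\x^0\ne\y^0$, and a time $\ell$ such that the error-free trajectories driven by the same updates satisfy
\[
\norm{\x^\ell-\y^\ell}_2\ge c'_\zeta\,\kappa^{\beta/2}\norm{\x^0-\y^0}.
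\]
\end{corollary}
\begin{proof}See Appendix~\ref{app:two}.\end{proof}

Thus a metric in which the random update is non-expansive in mean square cannot, in general, be equivalent to $\norm{\cdot}$ uniformly in $\kappa$, even if it is tailored to the operator. This is consistent with Proposition~\ref{pr:static}, because the clock starts far from its equilibrium.

%------------------------------------------------------------
\appendices

\section{Proof of Lemma~\ref{lem:beta}}\label{app:beta}
The lower bounds in \eqref{eq:F} follow from $r^{b-1}\ge1$ and $\eu^{-s(1-r)}\ge\eu^{-s}$. The upper bound is Chebyshev's integral inequality, since one factor of the integrand increases in $r$ and the other decreases.

The function $sF_b(s)$ has positive derivative on $(0,1]$. It tends to $1$ as $s\to\infty$, because the kernel $s\eu^{-s(1-r)}$ has mass tending to $1$ and tends to zero uniformly away from $r=1$. The tangent inequality $r^{b-1}\ge1+(1-b)(1-r)$ gives
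\[
sF_b(s)\ge1-\eu^{-s}+(1-b)\frac{1-(1+s)\eu^{-s}}{s},
\]
which exceeds $1$ for large $s$. Hence the supremum $\Psi(b)$ is attained at a point larger than $1$.

Since $F_b(s)$ is strictly decreasing and convex in $b$, it follows that $\Psi$ is strictly decreasing and convex, hence continuous. By \eqref{eq:F},
\[
\max\{1,1/(\eu b)\}\le\Psi(b)\le1/b.
\]
So $\Psi$ is a decreasing bijection from $(0,1)$ onto $(1,\infty)$, and the claims on $\beta$ follow.\qed

%------------------------------------------------------------
\section{Auxiliary Estimates}\label{app:aux}
Let $N=\lfloor1/\pmin\rfloor$. From $\chi^2\ge1-1/N$ and $1-\chi\ge(1-\chi^2)/2$ we obtain
\begin{equation}\label{eq:N}
\frac12\le\pmin N\le1,\quad\chi^{2(N-1)}\ge\frac1\eu,\quad\sum_{j\ge1}\chi^j\le\frac{2}{\pmin\,\mu}.
\end{equation}

\subsection{Admissible sequences}
Let $\mathcal F_t$ be generated by $\uv^0,\dots,\uv^{t-1}$ and by all the errors. Then $\uv^t,\uv^{t+1},\dots$ are independent of $\mathcal F_t$. The $\Hs$-valued sequences below are square integrable and adapted to this filtration.

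We call $\{\dv^t\}_{t\ge k}$ \emph{admissible with forcing} $\eta_t\ge0$ if, for some $\{\gv^t\}$,
\begin{equation}\label{eq:adm}
\begin{gathered}
d_i^{t+1}=(1-u_i^t)d_i^t+u_i^tg_i^t,\\
\norm{\gv^t}_2\le\zeta\norm{\dv^t}_2+\eta_t.
\end{gathered}
\end{equation}
We call it \emph{free} if $\eta_t=0$ for all $t\ge k$. For an admissible sequence we write $y_i^t=\E\norm{d_i^t}^2$, $z_i^t=\E\norm{g_i^t}^2$, and
\[
Y_t=\sum_iy_i^t,\qquad Z_t=\sum_iz_i^t,\qquad D_t=\sum_i\frac{y_i^t}{p_i}.
\]
Since $u_i^t\in\{0,1\}$ is independent of $\mathcal F_t$,
\begin{equation}\label{eq:rec}
\begin{gathered}
y_i^{t+1}=(1-p_i)y_i^t+p_iz_i^t,\\
D_{t+1}-D_t=Z_t-Y_t.
\end{gathered}
\end{equation}
The next lemma separates the sources of error, although the operators are nonlinear.

\begin{lemma}[Superposition]\label{lem:super}
Suppose that, for $t\ge k$ and deterministic vectors $\dl^t$,
\begin{gather*}
r_i^{t+1}=(1-u_i^t)(r_i^t+\delta_i^t)+u_i^tg_i^t,\\
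\norm{\gv^t}_2\le\zeta\norm{\rv^t+\dl^t}_2+\textstyle\sum_j\eta_{j,t},
\end{gather*}
where the sum is finite and $\eta_{j,t}\ge0$. Then
\[
\rv^t=\av^t+\sum_{q=k}^{t-1}\bv_q^t+\sum_j\cv_j^t,
\]
where $\av$ is free with $\av^k=\rv^k$, each $\bv_q$ is free from time $q$ with $\bv_q^q=\dl^q$, and each $\cv_j$ is admissible with forcing $\eta_{j,t}$ and $\cv_j^k=\0$.
\end{lemma}
\begin{proof}
Suppose that the components are defined up to time $t$. Together with $\bv_t^t=\dl^t$, they sum to $\rv^t+\dl^t$. Assign to each component the number $w$ equal to $\zeta$ times its $\norm{\cdot}_2$-norm plus its forcing, and let $w_{\rm tot}$ be the sum of these numbers. The triangle inequality gives $\norm{\gv^t}_2\le w_{\rm tot}$.

Advance each component by \eqref{eq:adm} with the input $(w/w_{\rm tot})\gv^t$, or with $\0$ if $w_{\rm tot}=0$. Each input obeys the required bound, and the inputs sum to $\gv^t$. Hence the new components sum to $\rv^{t+1}$.
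\end{proof}

Under Assumption~\ref{as:online}, the lemma applies to the tracking error, with $k=0$, total forcing $\nu$, and
\begin{equation}\label{eq:track}
\begin{gathered}
\rv^t=\x^t-\bar\x^t,\qquad\dl^t=\bar\x^t-\bar\x^{t+1},\\
\gv^t=\T^{t+1}\x^t-\bar\x^{t+1}+\e^t.
\end{gathered}
\end{equation}

\begin{lemma}[Energy estimates]\label{lem:energy}
A sequence that is free from time $k$ satisfies, for $t\ge k$ and integers $h\ge1$,
\begin{align}
D_{t+1}&\le\chi^2D_t,\label{eq:decay}\\
\sum_{t=k}^{k+h-1}Y_t&\le\frac1\mu\sum_i\min\{h,1/p_i\}\,y_i^k,\label{eq:window}\\
\nnorm{\dv^{k+h}-\dv^k}_2&\le2\sqrt{hY_k}.\label{eq:disp}
\end{align}
An admissible sequence with $\dv^k=\0$ satisfies, for as long as its forcing is at most $\eta$,
\begin{align}
D_{t+1}&\le D_t-\mu Y_t+\eta^2/\mu,\label{eq:forced1}\\
D_t&\le\frac{\eta^2}{\mu}\min\Big\{t-k,\frac{1}{\pmin\,\mu}\Big\}.\label{eq:forced2}
\end{align}
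\end{lemma}
\begin{proof}
For a free sequence $Z_t\le\zeta^2Y_t$. Together with \eqref{eq:rec} and $Y_t\ge\pmin D_t$, this gives \eqref{eq:decay}. Solving the recursion for $y_i^t$ and summing the geometric series gives
\[
\sum_{t=k}^{k+h-1}y_i^t\le\min\{h,1/p_i\}\,y_i^k+\sum_{t=k}^{k+h-1}z_i^t.
\]
Summing over $i$ and using $1-\zeta^2\ge\mu$ proves \eqref{eq:window}.

For \eqref{eq:disp}, let $\xi_i$ be the indicator that coordinate $i$ is updated in at least one of the steps $k,\dots,k+h-1$. It is independent of $\dv^k$ and has mean at most $hp_i$. Thus
\[
P:=\sum_i\frac{\E[\xi_i\norm{d_i^k}^2]}{p_i}\le hY_k.
\]
When $\xi_i=0$ we have $d_i^{k+h}=d_i^k$, and therefore
\[
\sum_i\frac{\E[\xi_i\norm{d_i^{k+h}}^2]}{p_i}=D_{k+h}-D_k+P\le P.
\]
Since $d_i^{k+h}-d_i^k=\xi_id_i^{k+h}-\xi_id_i^k$, the triangle inequality yields \eqref{eq:disp}.

In the forced case, convexity of the square gives $Z_t\le(\zeta\sqrt{Y_t}+\eta)^2\le\zeta Y_t+\eta^2/\mu$, which proves \eqref{eq:forced1}. Iterating it with $Y_t\ge\pmin D_t$ proves \eqref{eq:forced2}.
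\end{proof}

\subsection{Time-dependent weights}
For $p\in(0,1]$ and $s>0$ define
\begin{align*}
V_p(s)&=s^\beta F_\beta(ps)=\int_0^s\eu^{-p(s-r)}r^{\beta-1}\,dr,\\
W_p(s)&=(1-p)V_p(s)+s^{\beta-1}=V_p(s)+V_p'(s).
\end{align*}
The definition of $\beta$ says precisely that
\begin{equation}\label{eq:key}
\zeta^2pV_p(s)\le s^{\beta-1},\quad\text{with equality if }ps=s_*.
\end{equation}

\begin{lemma}[Discretization]\label{lem:weights}
For $p\in(0,1]$ and $s\ge1$,
\[
\Big(1-\frac{1}{2s^2}\Big)W_p(s)\le V_p(s+1)\le\Big(1+\frac{3}{\beta^2s^2}\Big)W_p(s).
\]
\end{lemma}
\begin{proof}
Differentiating $s^\beta F_\beta(ps)$ under the integral and writing $v=ps(1-r)$, we get
\[
s^2V_p''(s)=s^\beta\int_0^1\big[(\beta-v)^2-\beta\big]\eu^{-v}r^{\beta-1}\,dr.
\]
The bracket lies between $-\beta$ and $v^2\le3\eu^{v/2}$. By \eqref{eq:F}, $F_\beta(ps/2)\le(2/\beta)F_\beta(ps)$. Hence
\[
-\beta\,\frac{V_p(s)}{s^2}\le V_p''(s)\le\frac6\beta\,\frac{V_p(s)}{s^2}.
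\]
The function $V_p(s)/s^2$ is decreasing, so Taylor's formula gives
\[
-\frac{\beta V_p(s)}{2s^2}\le V_p(s+1)-W_p(s)\le\frac{3V_p(s)}{\beta s^2}.
\]
Finally, \eqref{eq:key} and $\beta\le\zeta^2$ give $W_p(s)\ge(1-p+p\zeta^2)V_p(s)\ge\beta V_p(s)$.
\end{proof}

\begin{lemma}[Growth estimates]\label{lem:growth}
A sequence that is free from time $k$ satisfies, for integers $L\ge0$ and $h\ge1$,
\begin{align}
Y_{k+L}&\le3\eu\,\pmax^{\,\beta}(L+1)^{\beta-1}D_k,\label{eq:smooth}\\
Y_{k+L}&\le49\,\kappa^\beta\chi^{2L}Y_k,\label{eq:peak}\\
\sum_{t=k+L}^{k+L+h-1}Y_t&\le\frac{10}{\mu}\Big(\frac{h}{L+h}\Big)^{\mu/2}D_k.\label{eq:local}
\end{align}
\end{lemma}
\begin{proof}
By \eqref{eq:rec}, \eqref{eq:key}, and $Z_t\le\zeta^2Y_t$, for every $s\ge1$ we have
\begin{align*}
\sum_iV_{p_i}(s)y_i^{t+1}&\le\sum_iW_{p_i}(s)y_i^t\\
&\le\Big(1-\frac1{2s^2}\Big)^{-1}\sum_iV_{p_i}(s+1)y_i^t,
\end{align*}
where the second step is Lemma~\ref{lem:weights}. Moreover,
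\[
\prod_{j\ge1}\Big(1-\frac1{2j^2}\Big)\ge\frac12\Big(1-\sum_{j\ge2}\frac1{2j^2}\Big)>\frac13.
\]
Iterating backwards from time $k+L$, we obtain for every real $\tau\ge1$
\begin{equation}\label{eq:master}
\sum_iV_{p_i}(\tau)y_i^{k+L}\le3\sum_iV_{p_i}(\tau+L)y_i^k.
\end{equation}

Take $\tau=1/\pmax$. By \eqref{eq:F}, $V_{p_i}(\tau)\ge\tau^\beta/(\eu\beta)$ and $V_p(s)\le(s^\beta/\beta)\min\{1,1/(ps)\}$. So
\begin{equation}\label{eq:both}
Y_{k+L}\le3\eu\,\pmax^{\,\beta}(\tau+L)^\beta\min\Big\{Y_k,\frac{D_k}{\tau+L}\Big\},
\end{equation}
and \eqref{eq:smooth} follows because $\tau\ge1$.

If $L\le N-1$, then $\pmax(\tau+L)\le2\kappa$, and \eqref{eq:both} and \eqref{eq:N} give $Y_{k+L}\le6\eu^2\kappa^\beta\chi^{2L}Y_k$. If $L\ge N$, we apply \eqref{eq:smooth} to the last $N-1$ steps and \eqref{eq:decay} to the earlier ones:
\[
Y_{k+L}\le\frac{3\eu(\pmax N)^\beta}{\pmin N}\chi^{2(L-N+1)}Y_k\le6\eu^2\kappa^\beta\chi^{2L}Y_k.
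\]
Since $6\eu^2<49$, this proves \eqref{eq:peak}.

For \eqref{eq:local}, note that the sequence is also free for the contraction factor $\hat\zeta=\max\{\zeta,2^{-1/2}\}$. Let $\hat\beta$ and $\hat V_p$ be the corresponding exponent and weights. Then $1-\hat\beta\ge1-\hat\zeta^2\ge\mu/2$, and \eqref{eq:F} and \eqref{eq:key} give
\begin{align*}
\hat V_p(h)&\ge(1-\eu^{-1})h^{\hat\beta-1}\min\{h,1/p\},\\
\hat V_p(h+L)&\le2(h+L)^{\hat\beta-1}/p.
\end{align*}
Using \eqref{eq:master} for these weights with $\tau=h$, and $6/(1-\eu^{-1})<10$, we get
\[
\sum_i\min\{h,1/p_i\}\,y_i^{k+L}\le10\Big(\frac h{L+h}\Big)^{\mu/2}D_k.
\]
It remains to apply \eqref{eq:window} from time $k+L$.
\end{proof}

%------------------------------------------------------------
\section{Proofs of Section~\ref{sec:static}}

\subsection{Proof of Proposition~\ref{pr:static}}\label{app:static}
Fix $\ell$, and set $R=\norm{\x^0-\bar\x^0}$, $\sigma=\omega/\mu$, and
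\[
M=\min\{\ell+1,N\},\qquad m=\ell+1-M.
\]
Then either $m=0$ or $M=N$, and $\chi^{2m}\le\eu\chi^{2\ell}$ by \eqref{eq:N}. Let $H$ be the largest power of two not exceeding $M$. For $1\le h\le M$ define
\[
f(t)=\norm{\x^t-\bar\x^\ell}_2,\qquad A_h=\frac1h\sum_{t=\ell-h+1}^\ell f(t).
\]
The quantity to be bounded is
\begin{equation}\label{eq:tele}
f(\ell)=A_H+\sum_h(A_h-A_{2h}),
\end{equation}
where, here and below, $h$ runs over the powers of two with $1\le h\le H/2$. For a sequence $\dv$, extended by zero before its starting time, we also use the seminorm
\[
\avg{\dv}_h=\Big(\frac1h\sum_{t=\ell-h+1}^\ell\norm{\dv^t}_2^2\Big)^{1/2}\le\sqrt{\frac Mh}\,\avg{\dv}_M.
\]

\emph{Step 1: the long average.}
If $\dv$ is free from a time $k\le\ell$, then
\begin{equation}\label{eq:avgfree}
\avg{\dv}_M^2\le\frac{2\eu}\mu\chi^{2(\ell-k)}Y_k.
\end{equation}
Indeed, for $k\ge m$, \eqref{eq:window} bounds the left side by $Y_k/\mu$, and $\chi^{2(\ell-k)}\ge1/\eu$. For $k<m$ we have $M=N$. Then \eqref{eq:window} and \eqref{eq:decay} bound the left side by $D_m/(\mu N)\le\chi^{2(m-k)}Y_k/(\mu\pmin N)$, and we apply \eqref{eq:N}.

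If instead $\dv$ starts from $\0$ and has forcing at most $\eta$, then
\begin{equation}\label{eq:avgforced}
\avg{\dv}_M^2\le\frac{D_m}{\mu M}+\frac{\eta^2}{\mu^2}\le\frac{3\eta^2}{\mu^3}.
\end{equation}
The first inequality follows by summing \eqref{eq:forced1}. For the second, either $m=0$ and $D_m=0$, or $M=N$ and we use \eqref{eq:forced2}.

Now decompose \eqref{eq:track} by Lemma~\ref{lem:super}, with a single forced component. By \eqref{eq:avgfree}, \eqref{eq:avgforced}, and \eqref{eq:N},
\[
\avg{\rv}_M\le\sqrt{\frac{2\eu}\mu}\Big(\chi^\ell R+\frac{2\sigma}{\pmin\,\mu}\Big)+\frac{\sqrt3\,\nu}{\mu^{3/2}}.
\]
Since $f(t)\le\norm{\rv^t}_2+(\ell-t)\sigma$ for $t\le\ell$, and $M<2H$, we have $A_H\le\sqrt2\avg{\rv}_M+\sigma/\pmin$. Therefore
\begin{equation}\label{eq:AH}
A_H\le\frac{3.3\,\chi^\ell R}{\mu^{1/2}}+\frac{2.5\,\nu}{\mu^{3/2}}+\frac{7.6\,\omega}{\pmin\,\mu^{5/2}}.
\end{equation}

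\emph{Step 2: the delayed copy.}
Fix $h$ as in \eqref{eq:tele}. Set $\tilde\x^h=\x^0$ and, for $t\ge h$,
\[
\tilde x_i^{t+1}=(1-u_i^t)\tilde x_i^t+u_i^t\big(\T_i^{t+1-h}\tilde\x^t+e_i^t\big).
\]
The sequence $\{(\uv^t,\e^t)\}$ is stationary, so $\tilde\x^t$ has the law of $\x^{t-h}$. With $\dv^t=\x^t-\tilde\x^t$, this gives $f(t)-f(t-h)\le\norm{\dv^t}_2$ for $t\ge h$. As $\ell-h+1\ge h$,
\begin{equation}\label{eq:diff}
A_h-A_{2h}=\frac1{2h}\sum_{t=\ell-h+1}^\ell\big(f(t)-f(t-h)\big)\le\frac{\avg{\dv}_h}2.
\end{equation}
The errors cancel in $\dv$, which obeys \eqref{eq:adm} with the input $\T^{t+1}\x^t-\T^{t+1-h}\tilde\x^t$ and forcing $h\omega$. By Lemma~\ref{lem:super}, $\dv=\av+\cv$, where $\av$ is free with $\av^h=\x^h-\x^0$, and $\cv$ starts from $\0$ with forcing $h\omega$.

\emph{Step 3: the initial energy of $\av$.}
The sequence $\x^t-\bar\x^0$ is admissible with forcing $\nu+(t+1)\omega$. For $t<h$ this is at most $\nu+\omega/\pmin$. We split the sequence by Lemma~\ref{lem:super}, and apply \eqref{eq:disp} to its free part and \eqref{eq:forced2} to its forced part. This yields
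\[
\nnorm{\av^h}_2\le\sqrt h\,B,\qquad B:=2R+\frac{\nu+\omega/\pmin}{\sqrt\mu}.
\]
By \eqref{eq:decay} we then have
\begin{equation}\label{eq:ainit}
\nnorm{\av^{m+h}}_2^2\le\chi^{2m}hB^2\le\eu\chi^{2\ell}hB^2.
\end{equation}

\emph{Step 4: summation over scales.}
Apply \eqref{eq:local} to $\av$ with $k=m+h$ and $L=M-2h\ge0$. Since $h/(M-h)\le2h/H$,
\begin{equation}\label{eq:ascale}
\avg{\av}_h\le\sqrt{\frac{10\eu}\mu}\Big(\frac{2h}H\Big)^{\mu/4}\chi^\ell B.
\end{equation}
By \eqref{eq:avgforced}, $\avg{\cv}_h\le\sqrt{3Mh}\,\omega/\mu^{3/2}$. Both bounds form geometric series in $h$. Using $1-2^{-\mu/4}\ge(1-2^{-1/4})\mu$ and $M\le1/\pmin$, we conclude from \eqref{eq:diff} that
\[
\sum_h(A_h-A_{2h})\le\frac{17\,\chi^\ell B}{\mu^{3/2}}+\frac{2.1\,\omega}{\pmin\,\mu^{3/2}}.
\]
Adding \eqref{eq:AH}, and using $\mu,\chi\le1$, gives
\[
f(\ell)\le\frac{37.3\,\chi^\ell R}{\mu^{3/2}}+\frac{19.5\,\nu}{\mu^2}+\frac{26.7\,\omega}{\pmin\,\mu^{5/2}},
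\]
which implies the claim.\qed

\subsection{Proof of Corollaries~\ref{cor:log} and~\ref{cor:limit}}\label{app:cors}
For Corollary~\ref{cor:log}, we have $\cv=\0$ and $B=2R$ in the previous proof. The bound $\norm{\cdot}^2\le\pmax\nnorm{\cdot}^2$, together with \eqref{eq:decay} and \eqref{eq:ainit}, gives
\[
\avg{\av}_h/2\le\sqrt{\eu\,\pmax h}\,\chi^\ell R.
\]
The scales $h\le1/\pmax$ therefore contribute at most $5.7\chi^\ell R$ to \eqref{eq:tele}. There are at most $\log_2\kappa$ other scales, since $h\le1/(2\pmin)$. By \eqref{eq:ascale}, each contributes at most $5.3\chi^\ell R/\sqrt\mu$. Adding \eqref{eq:AH} proves the corollary.

For Corollary~\ref{cor:limit}, take the delayed copy with $h=1$. As $\omega=0$, the difference $\dv$ is free, so $\nnorm{\dv^t}_2\to0$. Let $Y_t,Z_t,D_t$ refer to the sequence $\x^t-\bar\x$, which is admissible with forcing $\nu$. Then $|\sqrt{D_t}-\sqrt{D_{t-1}}|\le\nnorm{\dv^t}_2$, and $D_t$ is bounded by Proposition~\ref{pr:static}. By \eqref{eq:rec}, $Z_t-Y_t\to0$. Hence $\sqrt{Y_t}\le\zeta\sqrt{Y_t}+\nu+o(1)$, which gives the claim.\qed

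%------------------------------------------------------------
\section{Proofs of Section~\ref{sec:online}}

\subsection{Proof of Proposition~\ref{pr:upper}}\label{app:upper}
Fix $\ell$ and let $J=\lfloor\log_2N\rfloor$. Partition the steps $0\le t<\ell$ into the sets
\[
I_j=\{t:2^j\le\ell-t<2^{j+1}\},\quad0\le j\le J,
\]
and $I_{J+1}=\{t:\ell-t\ge2^{J+1}\}$. Decompose \eqref{eq:track} up to time $\ell$ by Lemma~\ref{lem:super}, with $\eta_{j,t}=\nu$ for $t\in I_j$ and $\eta_{j,t}=0$ otherwise. Empty sets contribute nothing. By \eqref{eq:peak} and \eqref{eq:N},
\[
\norm{\av^\ell}_2+\sum_{q<\ell}\norm{\bv_q^\ell}_2\le7\kappa^{\beta/2}\Big(\chi^\ell\norm{\x^0-\bar\x^0}+\frac{2\sigma}{\pmin\,\mu}\Big).
\]

For $j\le J$, the component $\cv_j$ vanishes until $I_j$ begins. It is then forced for at most $2^j$ steps, and it is free from time $\ell-2^j+1$. By \eqref{eq:forced2}, and by \eqref{eq:smooth} with $L=2^j-1$,
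\[
\norm{\cv_j^\ell}_2^2\le3\eu\,(\pmax\,2^j)^\beta\,\nu^2/\mu.
\]
Since $\pmax\,2^J\le\kappa$ and $1-2^{-\beta/2}\ge(1-2^{-1/2})\beta$,
\[
\sum_{j\le J}\norm{\cv_j^\ell}_2\le\frac{9.8\,\kappa^{\beta/2}\nu}{\beta\sqrt\mu}.
\]
The component $\cv_{J+1}$ is free during the last $N-1$ steps. The same two estimates give
\[
\norm{\cv_{J+1}^\ell}_2^2\le3\eu\,\pmax^{\,\beta}N^{\beta-1}\frac{\nu^2}{\pmin\,\mu^2}\le\frac{6\eu\,\kappa^\beta\nu^2}{\mu^2}.
\]
As $9.8+\sqrt{6\eu}<14$, the forced components add up to at most $14\kappa^{\beta/2}\nu/(\beta\mu)$.\qed

\subsection{Proof of Proposition~\ref{pr:lower}}\label{app:lower}
\emph{Step 1: the cascade.}
Let $\tau=s_*/\pmax\ge1$ and $L=\lfloor s_*/\pmin-\tau\rfloor+1\ge1$. Number the coordinates $0,\dots,L$, and update them independently with probabilities
\[
p_0=\pmin,\qquad p_t=\frac{s_*}{\tau+L-t},\quad1\le t\le L.
\]
These lie in $[\pmin,\pmax]$, and $p_L=\pmax$. Let $\Hs_0=\R$, and let $\Hs_t$ be a copy of $\Hs_0\oplus\cdots\oplus\Hs_{t-1}$. Let $\Sw^t$ be the linear map that exchanges $(x_0,\dots,x_{t-1})$ with $x_t$, sets the later coordinates to zero, and multiplies the result by $\zeta$. It is symmetric and has norm $\zeta$.

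Run \eqref{eq:update} with $\Sw^1,\dots,\Sw^L$, starting from a vector that is supported on coordinate $0$ and independent of these $L$ updates. We allow a constant error supported on coordinate $0$. By induction, $\x^{t-1}$ vanishes on the coordinates $t,\dots,L$. So coordinate $t$ of $\Sw^t\x^{t-1}$ has norm $\zeta\norm{\x^{t-1}}$.

Write $y_i^t=\E\norm{x_i^t}^2$, $Y_t=\sum_iy_i^t$, and $s=\tau+L-t$. As $p_ts=s_*$, equality holds in \eqref{eq:key} for $p=p_t$. By \eqref{eq:rec} and Lemma~\ref{lem:weights},
\begin{align*}
\sum_iV_{p_i}(s)y_i^t&\ge\sum_iW_{p_i}(s)y_i^{t-1}\\
&\ge\eu^{-3/(\beta s)^2}\sum_iV_{p_i}(s+1)y_i^{t-1}.
\end{align*}
We iterate this over $t=L,\dots,1$, and use $V_{p_i}(\tau)\le\tau^\beta/\beta$ and $\sum_{j\ge1}3/j^2<5$:
\[
\frac{\tau^\beta}{\beta}\,Y_L\ge\eu^{-5/\beta^2}V_{\pmin}(\tau+L)\,y_0^0.
\]
Since $s_*\le\pmin(\tau+L)\le s_*+1$ and $F_\beta$ is decreasing, we arrive at
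\begin{equation}\label{eq:cascade}
Y_L\ge\gamma\,\kappa^\beta y_0^0,\qquad\gamma:=\beta\,\eu^{-5/\beta^2}F_\beta(s_*+1).
\end{equation}
The constant $\gamma>0$ depends only on $\zeta$.

\emph{Step 2: preparing the slow coordinate.}
Let $\bm v$ be the unit vector of coordinate $0$. In each case we spend $k$ steps creating an error that is supported on this coordinate and has second moment at least $Q^2/16$. We then run the cascade, so that $\ell=k+L$, and keep the operator constant afterwards.

In case (i), take $k=0$, $\T^0\equiv\0$, and $\x^0=Q\bm v$.

In case (ii), take $\x^0=\0$, $\e^t=\nu\bm v$ for all $t$, and $\T^t\equiv\0$ for $t\le k$. The second moment at time $k$ is $(1-(1-\pmin)^k)\nu^2$, which suffices for all large $k$.

In case (iii), take $\x^0=\0$ and the constant maps $\T^t\equiv t\sigma\bm v$ for $t\le k$. Then $\x^k-\bar\x^k=-\sigma G\bm v$, where $G\le k$ counts the consecutive steps preceding time $k$ in which coordinate $0$ was not updated. For large $k$,
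\[
\E G=\sum_{j=1}^k(1-\pmin)^j\ge\frac1{4\pmin},
\]
because $\pmin\le1/2$. We now hold the fixed point at $\bar\x^k$ and run the cascade with the maps $\x\mapsto\bar\x^k+\Sw^t(\x-\bar\x^k)$.

In all three cases, \eqref{eq:cascade} gives $\E\norm{\x^\ell-\bar\x^\ell}^2\ge\gamma\kappa^\beta Q^2/16$.

\emph{Step 3: high probability.}
Take the direct sum of $K$ copies of the instance with independent updates, and scale the initial point, errors, and fixed points of each copy by $K^{-1/2}$. This preserves $\zeta$, $\pmin$, $\pmax$, $\nu$, $\sigma$, and $\norm{\x^0-\bar\x^0}$. The squared error at time $\ell$ is now the average of $K$ independent copies of the previous one. By the law of large numbers, the claim holds for large $K$ with $c_\zeta=\sqrt\gamma/8$.\qed

\subsection{Proof of Corollary~\ref{cor:two}}\label{app:two}
Take the error-free cascade started from $\bm v$, and replace each $\Sw^t$ by $\theta\Sw^t$. By \eqref{eq:cascade} and continuity, $Y_L\ge\gamma\kappa^\beta/2$ for some $\theta\in(0,1)$. Let $\Pi$ be the projection onto a ball, centered at $\0$ and of radius $\varrho$, that contains the finitely many states reachable in these $L$ steps.

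Add a scalar coordinate $w$ that is updated with probability one. For $w_0>0$ put $w_t=(\theta\zeta)^tw_0$. Let $\Sw(w)$ interpolate linearly between the values $\Sw(w_{t-1})=\theta\Sw^t$, $1\le t\le L$, and be constant beyond the extreme nodes. Then $\norm{\Sw(w)}\le\theta\zeta$, and the Lipschitz constant $\lambda$ of $w\mapsto\Sw(w)$ tends to zero as $w_0\to\infty$. The static operator
\[
\T(w,\x)=\big(\theta\zeta w,\ \Sw(w)\Pi\x\big)
\]
has Lipschitz constant at most $\theta\zeta+\lambda\varrho$, which is at most $\zeta$ for large $w_0$.

The trajectories started from $(w_0,\bm v)$ and $(w_0,\0)$ have the same first coordinate $w_t$. In the remaining coordinates, the first follows the cascade and the second stays at zero. The claim follows with $\ell=L$ and $c'_\zeta=\sqrt{\gamma/2}$.\qed

%------------------------------------------------------------
\end{document}
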